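# Order-Optimal Best Arm Identification in Piecewise Stationary Linear Bandits without Distinguishable Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence $\varepsilon$-best arm identification in the piecewise stationary linear bandit model of Hou, Tan and Zhong, where a hidden context is redrawn from an unknown distribution at unknown changepoints. Their algorithm is given the number $N$ of contexts and bounds on the segment lengths, and its analysis assumes that any two contexts can be told apart. We design *Block-Certified $\varepsilon$-Best Arm Identification* (BCεBAI), which is correct without this information or this assumption. Given only an upper bound on the segment lengths, its expected sample complexity is at most their bound up to logarithms, does not depend on $N$, and can be smaller by a factor of order $N$. An instance-wise lower bound shows that the leading term is optimal up to a universal constant when the segments have comparable lengths, under mild conditions. If no bound on the lengths is given, the terms quadratic in the inverse gap are unchanged, provided the context is not constant and segments last at least two steps. We also show that the earlier lower bound for this model is not attainable in general.

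## 1 Introduction

In best arm identification (BAI), an agent samples arms until it can confidently name a nearly optimal one. Often the returns are driven by a hidden regime, such as the state of a market, that persists for a while and is then replaced. The agent then wants an arm that is good on average over regimes.

Hou, Tan and Zhong [1] formalized this task as the *piecewise stationary linear bandit* (PSLB). At each unobserved changepoint, one of $N$ contexts $\theta_j^*\in\mathbb R^d$ is drawn, with probability $p_j$. Segment lengths lie in $[L_{\min},L_{\max}]$. Let $x^*$ be the best arm and $\mathcal X_\varepsilon$ the set of $\varepsilon$-best arms. Let $g_x$ be the gap of arm $x$ plus $\varepsilon$, and let $g=\min_{x\ne x^*}g_x$. Their main result [1, Theorem 3.3] bounds the expected sample complexity by

$$\tilde O\Big(\min\Big\{\frac d{g^2}+\mathrm H_{\rm DE}+\frac{NL_{\max}}g,\ \frac{d+L_{\max}}{g^2}\Big\}\ln\frac1\delta\Big),\tag{1.1}$$

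where

$$\mathrm H_{\rm DE}=\max_{z\in\mathcal X_\varepsilon,\ x\ne z,x^*}\frac{L_{\max}}{g_x^2}\Big(\sum_{j=1}^N\sqrt{\min\{16p_j,1/4\}}\,\big|(z-x)^\top\theta_j^*+\varepsilon\big|\Big)^2 .$$

Their algorithm detects changes and labels contexts. It takes $N$, $L_{\min}$ and $L_{\max}$ as inputs. Its guarantee rests on a distinguishability condition, under which $L_{\min}$ must grow with $\ln(1/\delta)$. They ask whether these assumptions can be removed and whether instance-dependent optimality is possible.

**Main Contributions.** Our **first** contribution is the algorithm BCεBAI, which allows an arbitrary context distribution and never labels a context. Theorem 3.1 replaces the three terms in (1.1) as follows:

- $d/g^2$ becomes the value of an optimal design problem;
- $\mathrm H_{\rm DE}$ becomes a variance term, multiplied by a size-biased mean length in place of $L_{\max}$;
- $NL_{\max}/g$ loses the factor $N$.

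**Secondly,** BCεBAI does not need $L_{\max}$. It can certify from the data that the context has been redrawn often enough. For non-degenerate instances, this changes only the third term.

**Thirdly,** we prove a non-asymptotic lower bound for individual instances and every $\varepsilon$ (Theorem 4.1). For segments of comparable length, it matches all three terms up to a universal constant and an additive $O(d+L_{\max})$.

**Lastly,** we show that irregular hidden changepoints have a cost. The optimal sample complexity can exceed the lower bound of [1] by a factor of order $L_{\max}/L_{\min}$ (Theorem 4.2).

**Related work.** To our knowledge, (1.1) is the best earlier bound for this model. Xiong et al. [2] and Maynard-Zhang et al. [3] study non-stationary linear BAI with a fixed budget, where the target is an average over the horizon. Zierahn et al. [4] treat fixed confidence when all means shift together and the gaps stay constant. In Kato and Ariu [5], the contexts are observed. For stationary problems with several correct answers, asymptotic lower bounds appear in [6, 7].

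We use several known ideas. The importance-weighted estimator is that of [1, 2]. Elimination with optimal designs comes from [8, 9], and the separation of exploration from verification is due to Karnin [10]. Empirical Bernstein bounds [11] were combined with blocking by Mirzaei et al. [12], and our concentration lemma uses Janson's colouring argument [13]. Estimating a squared distance by cross products is standard in two-sample testing [14]. The lower bounds use change of measure [15], with alternatives of the kind used for bounded distributions in [16].

The main new ingredient is a confidence radius that holds for every block length, whatever the changepoints. It does so by paying for an upper confidence bound on the number of blocks in which the context is not redrawn.

## 2 Problem Setup

The arm set $\mathcal X\subset\mathbb R^d$ has $K\ge2$ elements and spans $\mathbb R^d$. Let

$$\Theta=\{\theta:|x^\top\theta|\le1\text{ for all }x\in\mathcal X\},\qquad r(y)=\max_{\theta\in\Theta}|y^\top\theta|.$$

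The context distribution $P$ is any distribution on $\Theta$. Its mean is $\bar\theta$ and its covariance is $\Sigma$.

Deterministic changepoints $1=c_1<c_2<\cdots$ divide time into segments $I_l=\{c_l,\dots,c_{l+1}-1\}$ of lengths $L_l$. We put $L_{\min}=\inf_l L_l$, $L_{\max}=\sup_l L_l$ and

$$L_{\rm eff}=\sup_m\frac{\sum_{l\le m}L_l^2}{\sum_{l\le m}L_l}\in[L_{\min},L_{\max}].$$

Each segment receives an independent context from $P$, and $\theta_t$ denotes the context at time $t$. The agent pulls $x_t$ and observes only the return $Y_t$. Given the past and all contexts, $Y_t$ has a law on $[-2,2]$ that depends only on $(x_t,\theta_t)$ and has mean $x_t^\top\theta_t$. This includes the model of [1], where $P$ has $N$ atoms and the noise lies in $[-1,1]$.

Fix $\varepsilon\in[0,2]$ and a maximizer $x^*$ of $x^\top\bar\theta$, assumed unique if $\varepsilon=0$. Write

$$\Delta_x=(x^*-x)^\top\bar\theta,\qquad g_x=\Delta_x+\varepsilon,\qquad g=\min_{x\ne x^*}g_x .$$

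An arm is *$\varepsilon$-best* if $\Delta_x\le\varepsilon$. An algorithm with stopping time $\tau$ is *$(\varepsilon,\delta)$-PAC* if the probability that it stops and recommends an arm that is not $\varepsilon$-best is at most $\delta$. Our agent receives $\mathcal X$, $\varepsilon$, $\delta$ and a number $\bar L\ge L_{\max}$. We allow $\bar L=\infty$, which carries no information.

For a distribution $\lambda$ on $\mathcal X$, let $A(\lambda)=\sum_x\lambda_xxx^\top$. We write $\|y\|_M^2=y^\top My$. The hardness parameters are

$$\rho=\inf_\lambda\max_{x\ne x^*}\frac{\|x^*-x\|^2_{A(\lambda)^{-1}}}{g_x^2},\qquad V=\max_{x\ne x^*}\frac{\|x^*-x\|_\Sigma^2}{g_x^2},\qquad R=\max_{x\ne x^*}\frac{r(x^*-x)}{g_x},$$

where the infimum is over $\lambda$ with $A(\lambda)$ invertible. The letters $c,C,C_0,C_1,C_2$ denote positive universal constants.

## 3 Algorithms

### 3.1 Estimator and Confidence Radius

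By the Kiefer–Wolfowitz theorem [17], the G-optimal allocation $\lambda^*$ satisfies $\|x\|^2_{A(\lambda^*)^{-1}}\le d$ for all $x\in\mathcal X$. We only use allocations in the compact set $\mathcal A=\{\lambda:\lambda\ge\lambda^*/2\}$. When arms are drawn independently from $\lambda$, we write

$$A=A(\lambda),\qquad \xi_t=A^{-1}x_tY_t .$$

Consider $n$ consecutive such steps, where $n$ is a power of two. Let $\hat\theta$ be the average of the $\xi_t$, and put

$$\beta=\ln(8Kn^3/\delta),\qquad\gamma=\ln(e+n/\beta).$$

For $B\in\{4,8,\dots,n\}$, cut the steps into $n/B$ consecutive blocks of length $B$. A block is *quiet* if it lies inside one segment. Let $h_B$ be the unknown number of quiet blocks.

To bound $h_B$, number the steps of a block $1,\dots,B$, put $m=B/2$, and compute

$$G=\sum_{s=1}^{m-1}Z_s^\top AZ_{s+1},\qquad Z_s=\xi_{m+s}-\xi_s .$$

The block is *flagged* if $G>\kappa:=43(\sqrt{dB\gamma}+d\gamma)$. Set

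$$\hat h_B=\begin{cases}0&\text{if }B>\bar L,\\ \#\{\text{unflagged blocks}\}+3\beta&\text{otherwise.}\end{cases}$$

For a direction $y$, let $S_i$ be the sum of $y^\top\xi_t$ over block $i$, and let $\hat Q_B(y)=\sum_i\min\{S_i^2,B^2r(y)^2\}$. The confidence radius is

$$w_B(y)=\frac1n\Big[13\|y\|_{A^{-1}}\sqrt{n\beta}+3\sqrt{\beta\hat Q_B(y)}+Br(y)\big(9\beta+2\hat h_B\big)\Big].\tag{3.1}$$

### 3.2 Block-Certified $\varepsilon$-Best Arm Identification

**Algorithm 1 (BCεBAI).** For $n=4,8,16,\dots$, run the following epoch of $3n$ steps.

1. *Design phase ($2n$ steps).* Set $S=\mathcal X$ and $j=1$. While $|S|\ge2$, $2^{-j}>\varepsilon$ and $j^2\le n$, play round $j$:
   - Choose $\lambda_j\in\mathcal A$ to minimize $\max_{x,x'\in S}\|x-x'\|_{A(\lambda_j)^{-1}}$.
   - Sample from $\lambda_j$ for $n_j=\lfloor n/j^2\rfloor$ steps. Let $\hat\theta_j$ be the average of these $\xi_t$.
   - Remove from $S$ all $x$ with $\max_{x'\in S}(x'-x)^\top\hat\theta_j>2^{-j}$, and set $\hat g_x=2^{-j}+\varepsilon$ for them. Increase $j$ by one.

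   After the loop, set $\hat g_x=2^{-j}+\varepsilon$ for $x\in S$. Pull arbitrary arms until the phase has lasted $2n$ steps.

2. *Verification phase ($n$ steps).* Choose $\lambda\in\mathcal A$ to minimize
$$\max_{x,x'\in\mathcal X}\frac{\|x-x'\|_{A(\lambda)^{-1}}}{\hat g_x+\hat g_{x'}}.$$
Sample from $\lambda$ for $n$ steps, and compute $\hat\theta$ and the radii (3.1) from them.

3. *Stopping rule.* If $n\ge d\beta$ and there are an arm $z$ and a block length $B$ such that
$$(z-x)^\top\hat\theta-w_B(z-x)\ge-\varepsilon\quad\text{for all }x\ne z,\tag{3.2}$$
stop and recommend $z$.

The design phase affects only the speed of the algorithm. Correctness comes from the verification phase alone.

#### 3.2.1 Theoretical guarantee of BCεBAI

Let $\nu=\operatorname{tr}(A(\lambda^*)\Sigma)\in[0,1]$. It vanishes only if $P$ is a point mass. Let $\omega$ be the supremum of $|x^\top(\theta-\theta')|$ over $x\in\mathcal X$ and $\theta,\theta'$ in the support of $P$, so that $\omega^2\ge2\nu$. Define the *detection time*

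$$D=\frac{L_{\max}\omega^2}{\nu}+\frac d{\nu^2}$$

if $\nu>0$ and $L_{\min}\ge2$, and $D=\infty$ otherwise.

**Theorem 3.1.** *On every instance with $L_{\max}\le\bar L\le\infty$, BCεBAI is $(\varepsilon,\delta)$-PAC. Put*

$$H=d+\rho+L_{\rm eff}V+L_\circ(1+R),\qquad L_\circ=\min\big\{\bar L,\ D\ln\big(eD(1+R)\big)\big\},$$

*and $J=\lceil\log_2(16/g)\rceil$. Then*

$$\mathbb E[\tau]\le CH\Big(\ln\frac1\delta+J^4\ln(KHJ)\Big).$$

*Also, $\mathbb E[\tau]\le CH'\ln(KH'/\delta)$ with $H'=H+d/g^2$.*

The term $\rho$ pays for observation noise, and $L_{\rm eff}V$ pays for the fluctuation of the contexts. The term $L_\circ R$ pays for excluding rare contexts that have not yet appeared.

**Firstly,** take $\bar L=L_{\max}$, which is an input in [1]. Then $H$ is at most a constant times each entry of the minimum in (1.1). Indeed, $g\le4$ and $r(x^*-x)\le2$ give

$$d+\rho\le20d/g^2,\qquad V\le4/g^2,\qquad1+R\le6/g\le24/g^2 .$$

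Taking $z=x^*$ in $\mathrm H_{\rm DE}$ and using $\min\{16p_j,1/4\}\ge p_j/4$ gives $L_{\max}V\le4\mathrm H_{\rm DE}$.

**Secondly,** take $\bar L=\infty$. The terms $\rho$ and $L_{\rm eff}V$ do not change. If $L_{\min}\ge2$, $\omega^2=O(\nu)$ and $L_{\max}\ge d/\nu^2$, then $D=O(L_{\max})$. In that case, not knowing $L_{\max}$ costs one logarithmic factor in the last term.

## 4 Lower Bounds on the Sample Complexity

In Theorems 4.1 and 4.2, the noise of the instance under study is uniform on $\{\pm1/2\}$.

**Theorem 4.1.** *Fix any arm set, any changepoints, any $P$ supported on $\frac34\Theta$, and $\delta<1/4$. Put $H_-=d+\rho+L_{\min}(1+V+R)$. Suppose an algorithm is $(\varepsilon,\delta)$-PAC on all instances with these arms and changepoints and with noise in $[-1,1]$. Then*

$$\mathbb E[\tau]\ge\Big(\frac{H_-}{300}-d-L_{\min}\Big)\ln\frac1{4\delta}-L_{\min}.$$

The algorithm may know the changepoints, and there may be many $\varepsilon$-best arms. When $V\ge12R$, the proof needs only alternatives with the same number of contexts and the same distances between them. In that case the bound also covers algorithms that know $N$ and rely on distinguishability.

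The lower bound in [1, Theorem 4.1] is the maximum of a design term and the time $c_{N_{\mathcal C}}$ of the $N_{\mathcal C}$-th changepoint, where $N_{\mathcal C}=(V+1)\ln\frac1{4\delta}$. This suggests replacing $L_{\rm eff}$ in Theorem 3.1 by the ordinary mean length. The next theorem rules that out.

**Theorem 4.2.** *Let $M\ge C$ and $L\ge M^2$ be integers, and let $\delta\le1/16$. Put $\mathcal X=\{\pm1\}$, $q=M^{-2}$ and $\varepsilon=M^{-3}$. Let $P$ give mass $q-\varepsilon$ to the context $1-q$ and the remaining mass to $-q$. Suppose an algorithm is $(\varepsilon,\delta)$-PAC for all distributions on these two contexts and all changepoint sequences with lengths in $\{L,ML\}$. Then there is such a sequence, with $c_l\le2L(l+M)$ for all $l$, on which*

$$\mathbb E[\tau]\ge c\,LM^5\ln(1/\delta).$$

Here $\rho\asymp M^6$, $V\asymp M^4$ and $R\asymp M^3$. The lower bound of [1] is $O(LM^4\ln(1/\delta))$, which is too small by a factor of order $M$. Theorem 3.1 with $\bar L=ML$ gives $H=O(LM^5)$, the correct order.

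Finally, when $\bar L=\infty$, some variation in the contexts is necessary for stopping.

**Proposition 4.3.** *Let $P$ be a point mass with $R>4$. An algorithm that is $(\varepsilon,\delta)$-PAC on all instances with finite $L_{\max}$ satisfies $\mathbb P[\tau<\infty]\le4\delta$ under $P$.*

## 5 On the Asymptotic Optimality of BCεBAI

If $\bar L\le aL_{\min}$, then $H\le aH_-$. Theorems 3.1 and 4.1 therefore give the following.

**Corollary 5.1.** *In the setting of Theorem 4.1, assume $\bar L\le aL_{\min}$, $H_-\ge600(d+L_{\min})$ and $\ln(1/\delta)\ge J^4\ln(KHJ)$. Then every $(\varepsilon,\delta)$-PAC algorithm has $\mathbb E[\tau]\ge cH_-\ln(1/\delta)$, and BCεBAI has $\mathbb E[\tau]\le CaH_-\ln(1/\delta)$.*

Now apply the lower bound to segments of equal length $L$, and the upper bound to all sequences with lengths at most $L$. For each arm set and context distribution covered by the corollary, the optimal sample complexity in the worst case over these sequences has order

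$$\big(\rho+LV+LR\big)\ln(1/\delta).$$

Two examples with $\bar L=L_{\max}$ show the size of the gain over (1.1).

**Example 1.** Let $\mathcal X=\{\pm1\}$, $N\ge16$ and $\varepsilon=1/N$. Let $P$ be uniform on $N$ equally spaced points from $N^{-1}-N^{-1/2}$ to $N^{-1}+N^{-1/2}$. Let all segments have length $L\ge N$. Then $g=3/N$, $\rho\asymp N^2$ and $V\asymp R\asymp N$. Hence $H\asymp LN$, while both entries of the minimum in (1.1) are $\Omega(LN^2)$.

**Example 2** ([1, Example 1]). The arms are $e_1,\dots,e_d$ and $e_1\cos\phi+e_i\sin\phi$ for $i\ge2$. The distribution $P$ is uniform on the vectors $e_1\cos\phi\pm e_i\sin\phi$, $i\ge2$. Take $0<\phi<\pi/4$ and $\varepsilon<\cos\phi\,(1-\cos\phi)$, so that $g\asymp\phi^2$.

Let $\lambda$ be uniform on $e_1,\dots,e_d$, and let $y=e_1-(e_1\cos\phi+e_i\sin\phi)$. Then

$$\|y\|^2_{A(\lambda)^{-1}}\le d\phi^2,\qquad\|y\|_\Sigma\le\phi^2,\qquad r(y)\le2\phi .$$

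The arms $e_2,\dots,e_d$ have gaps of constant order. Hence $H=O(d/\phi^2+L_{\max}/\phi)$, while the minimum in (1.1) is $\Omega(d/\phi^4+L_{\max}/\phi^2)$.

In particular, the order $d/g^2$ stated as optimal for this family in [1, Section 5] is not a valid lower bound as $\phi\to0$. The design problem from which it is derived has value $\rho=O(d/\phi^2)$.

## 6 Conclusion and Future Work

BAI in the PSLB model requires neither distinguishable contexts nor knowledge of their number. For segments of comparable length, its high-confidence complexity is governed by $\rho$, $V$ and $R$.

Several questions remain open. We do not claim that the detection time $D$ or the $\delta$-independent term of Theorem 3.1 is optimal. Our lower bound for the term $R$ adds one context, so it need not hold when $N$ is known exactly. For very irregular changepoints, we prove tightness on the family of Theorem 4.2, but not for every sequence.

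# Appendices

- Appendix A collects auxiliary results.
- Appendix B analyzes the confidence radius and the count of quiet blocks.
- Appendix C analyzes the design phase.
- Appendix D proves Theorem 3.1.
- Appendix E proves the results of Section 4.

In Appendices B–D we let the epochs continue after stopping, so that all of them are defined. Every phase occupies a deterministic time interval, and epoch $n$ ends before time $6n$. Note that $L_\circ\ge L_{\max}$, $J\ge2$ and $\beta,\gamma\ge1$.

## A Auxiliary Results

**Lemma A.1.** *Let finitely many random variables $X_i$ be split into $\chi$ classes, each consisting of mutually independent variables. Let $X=\sum_iX_i$ and $u>0$. Each of the following conclusions holds with probability at least $1-e^{-u}$.*

*(i) If $|X_i-\mathbb EX_i|\le b$ and $\sum_i\operatorname{Var}X_i\le v$, then $X-\mathbb EX\le\sqrt{2\chi vu}+\chi bu/3$.*

*(ii) If $0\le X_i\le b$, then $X\le2\mathbb EX+\chi bu$.*

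*(iii) If $0\le X_i\le b$, then $\mathbb EX\le2X+2\chi bu$.*

*Proof.* Hölder's inequality across the classes gives $\ln\mathbb Ee^{sX}\le\chi^{-1}\sum_i\ln\mathbb Ee^{\chi sX_i}$.

For (i), Bernstein's bound on the moment generating function yields

$$\ln\mathbb Ee^{s(X-\mathbb EX)}\le\frac{\chi vs^2}{2(1-\chi bs/3)},\qquad0<s<\frac3{\chi b}.$$

The claim is the standard tail bound for such a sub-gamma variable [18, Section 2.4].

For (ii) and (iii), take $s=\pm1/(\chi b)$. Use $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$, and then Markov's inequality. ∎

**Lemma A.2.** *Suppose that on a deterministic interval $I$ the arms are drawn from an allocation $\lambda\in\mathcal A$ chosen before $I$. Let $\mathcal F$ be generated by all contexts and the history before $I$. Given $\mathcal F$, the $\xi_t$, $t\in I$, are independent with means $\theta_t$, and*

$$\mathbb E[(y^\top\xi_t)^2\mid\mathcal F]\le4\|y\|_{A^{-1}}^2,\qquad\|\xi_t\|_A\le\sqrt{8d}.$$

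*If $|I|\ge du$, then with probability at least $1-e^{-u}$,*

$$\sum_{t\in I}y^\top(\xi_t-\theta_t)\le5\|y\|_{A^{-1}}\sqrt{|I|u}.$$

*Proof.* The first claims follow from the model, $\mathbb E[x_tx_t^\top\mid\mathcal F]=A$, $|Y_t|\le2$ and $\|x_t\|^2_{A^{-1}}\le2d$. Since $\|\theta_t\|_A\le1$, we have $|y^\top(\xi_t-\theta_t)|\le4\sqrt d\,\|y\|_{A^{-1}}$. Lemma A.1(i) bounds the sum by $\|y\|_{A^{-1}}(\sqrt{8|I|u}+\frac43\sqrt d\,u)$, and $\sqrt d\,u\le\sqrt{|I|u}$. ∎

**Lemma A.3.** *For every $T$, we have $\sum_l|I_l\cap[1,T]|^2\le L_{\rm eff}T$.*

*Proof.* This holds by definition when $T=0$ or $T$ ends a segment. Between two consecutive such times, the left side is convex in $T$ and the right side is linear. ∎

## B Analysis of BCεBAI: Confidence Radius and Quiet Blocks

Fix a verification phase, a block length $B$ and a direction $y$. Let $\mathcal F$ be as in Lemma A.2. Put

$$b=Br(y),\qquad U_i=\sum_{t\in\text{block }i}y^\top\theta_t,\qquad M_i=S_i-U_i,\qquad Q=\sum_iU_i^2 .$$

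Since $|U_i|\le b$, we have $\big||U_i|-\min\{|S_i|,b\}\big|\le\min\{|M_i|,b\}$. Given $\mathcal F$, the $M_i$ are independent, with second moments at most $4B\|y\|^2_{A^{-1}}$. The triangle inequality and Lemma A.1(ii) therefore give, with probability at least $1-e^{-\beta}$,

$$\Big|\sqrt Q-\sqrt{\hat Q_B(y)}\Big|\le\Big(\sum_i\min\{M_i^2,b^2\}\Big)^{1/2}\le\sqrt{8n}\,\|y\|_{A^{-1}}+b\sqrt\beta .\tag{B.1}$$

**Lemma B.1.** *If $n\ge d\beta$, then with probability at least $1-4e^{-\beta}$,*

$$n\,y^\top(\hat\theta-\bar\theta)\le13\|y\|_{A^{-1}}\sqrt{n\beta}+3\sqrt{\beta\hat Q_B(y)}+b(9\beta+2h_B).$$

*Proof.* List the non-quiet blocks in order of time. This list is deterministic. No segment meets two blocks that are non-adjacent in the list, because it would then contain a listed block between them. So the corresponding $U_i$ split into two classes of independent variables, according to the parity of their position in the list.

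Let $\sum'$ denote summation over the list, and put $v=\sum'\mathbb EU_i^2$. By Lemma A.1(iii) and (i), with probability at least $1-2e^{-\beta}$, we have $v\le2Q+4b^2\beta$ and

$$\sum\nolimits'(U_i-\mathbb EU_i)\le2\sqrt{v\beta}+\tfrac43b\beta\le\sqrt{8\beta Q}+\tfrac{16}3b\beta .$$

The quiet blocks add at most $2bh_B$ to $\sum_i(U_i-\mathbb EU_i)$. On the event (B.1),

$$\sqrt{8\beta Q}\le\sqrt{8\beta\hat Q_B(y)}+8\|y\|_{A^{-1}}\sqrt{n\beta}+\sqrt8\,b\beta .$$

By Lemma A.2, $\sum_iM_i\le5\|y\|_{A^{-1}}\sqrt{n\beta}$ with probability at least $1-e^{-\beta}$. Since $n\,y^\top(\hat\theta-\bar\theta)=\sum_i(U_i-\mathbb EU_i)+\sum_iM_i$, adding the bounds proves the lemma. ∎

**Lemma B.2.** *With probability at least $1-e^{-\beta}$, we have $h_B\le\hat h_B$.*

*Proof.* Fix a block. Given $\mathcal F$, the vectors $Z_1,\dots,Z_m$ are independent, with means $\bar Z_s=\theta_{m+s}-\theta_s$. Hence

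$$\bar G:=\mathbb E[G\mid\mathcal F]=\sum_{s=1}^{m-1}\bar Z_s^\top A\bar Z_{s+1}.$$

By Lemma A.2, $\|Z_s\|_A^2\le32d$ and $\Gamma_s:=\mathbb E[A^{1/2}Z_sZ_s^\top A^{1/2}\mid\mathcal F]\preceq16I$. So the $s$-th term of $G$ has absolute value at most $32d$. Its conditional second moment is $\operatorname{tr}(\Gamma_s\Gamma_{s+1})\le256d$. Terms whose indices have equal parity are conditionally independent. Lemma A.1(i), with $\chi=2$, $v=128dB$ and range bound $64d$, gives

$$\mathbb P[G-\bar G>\kappa\mid\mathcal F]\le e^{-\gamma},\qquad\mathbb P[G-\bar G<-\kappa\mid\mathcal F]\le e^{-\gamma}.\tag{B.2}$$

If $B>\bar L$, then $h_B=0$ and the lemma is trivial. Otherwise, note that a quiet block has $\bar G=0$, so it is flagged with conditional probability at most $e^{-\gamma}\le\beta/n$. The flags are independent given $\mathcal F$. By Lemma A.1(ii), at most $3\beta$ quiet blocks are flagged, with probability at least $1-e^{-\beta}$. ∎

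**Lemma B.3.** *If $B\ge C_0D\gamma$, then $\hat h_B\le10\beta$ with probability at least $1-e^{-\beta}$.*

*Proof.* Here $D<\infty$, so $L_{\min}\ge2$. For large $C_0$ we have $m>L_{\max}$ and $m\ge4$. Condition on the history and the contexts drawn before the phase. This fixes $A$. Every block except the first meets only segments that start inside the phase, so its contexts are still independent draws from $P$. Fix such a block, and put $\nu_A=\operatorname{tr}(A\Sigma)\ge\nu/2$.

**Step 1: The mean of $\bar G$.** The quantity $\mathbb E[(\theta_t-\bar\theta)^\top A(\theta_{t'}-\bar\theta)]$ equals $\nu_A$ if $t$ and $t'$ share a segment, and is zero otherwise. Times at distance at least $m-1$ never share a segment. Therefore $\mathbb E\bar G/\nu_A$ counts the pairs of consecutive times, within either half of the block, that share a segment. Since $L_{\min}\ge2$, each half has at least $m/2-1$ such pairs. Thus

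$$\mathbb E\bar G\ge\nu_A(m-2)\ge\nu_AB/4 .$$

**Step 2: Concentration of $\bar G$.** Each term of $\bar G$ has absolute value at most $\omega^2$. Its expected absolute value is at most $2\nu_A$, because $\mathbb E\|\bar Z_s\|_A^2=2\nu_A$. So its variance is at most $2\omega^2\nu_A$.

A term involves at most four segments, and each time step appears in at most two terms. Hence a term shares a segment with at most $8L_{\max}$ terms, itself included. Greedy colouring splits the terms into $8L_{\max}$ classes, such that terms in one class involve disjoint sets of segments. By Lemma A.1(i), with probability at least $1-e^{-\gamma}$,

$$\bar G\ge\nu_AB/4-4\sqrt{L_{\max}\omega^2\nu_AB\gamma}-6L_{\max}\omega^2\gamma .$$

By assumption, $L_{\max}\omega^2\gamma\le\nu B/C_0$ and $d\gamma\le\nu^2B/C_0$. For large $C_0$, the right side therefore exceeds $2\kappa$.

**Step 3: Counting.** By Step 2 and (B.2), the block is unflagged with probability at most $2e^{-\gamma}\le2\beta/n$. Since $B>L_{\max}$, the flags of all blocks after the first split by parity into two classes of independent variables. By Lemma A.1(ii), with probability at least $1-e^{-\beta}$, the number of unflagged blocks is at most $1+4\beta+2\beta\le7\beta$. ∎

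## C Analysis of BCεBAI: The Design Phase

**Lemma C.1.** *Put $u=\ln(4KJn^2)$, and suppose $n\ge C_1J^4Hu$. With probability at least $1-n^{-2}$, the allocation used in the verification phase of epoch $n$ satisfies*

$$\|x^*-x\|_{A^{-1}}\le16\sqrt{2\rho}\,g_x\quad\text{for all }x.$$

*Proof.* Replacing $\lambda$ by $(\lambda+\lambda^*)/2$ at most doubles $\|y\|^2_{A(\lambda)^{-1}}$. By compactness, some $\lambda^\circ\in\mathcal A$ therefore satisfies

$$\|x^*-x\|_{A(\lambda^\circ)^{-1}}\le\sqrt{2\rho}\,g_x\quad\text{for all }x.\tag{C.1}$$

**Step 1: Concentration.** If round $j\le J$ is played, it occupies a deterministic interval $I\subset[1,6n]$ of length $n_j\ge n/(2J^2)\ge du$. The sum $\sum_{t\in I}y^\top(\theta_t-\bar\theta)$ has one independent summand per segment. Each summand is at most $2L_{\max}r(y)$ in absolute value. By Lemma A.3, their variances sum to at most $6nL_{\rm eff}\|y\|_\Sigma^2$.

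Apply Lemmas A.1(i) and A.2 to $\pm y$. With probability at least $1-4KJe^{-u}=1-n^{-2}$, every played round $j\le J$ and every $y=x^*-x$ satisfy

$$|y^\top(\hat\theta_j-\bar\theta)|\le5\|y\|_{A(\lambda_j)^{-1}}\sqrt{\frac u{n_j}}+\frac{\|y\|_\Sigma\sqrt{12nL_{\rm eff}u}+L_{\max}r(y)u}{n_j}.\tag{C.2}$$

We work on this event.

**Step 2: Elimination.** We show by induction that after $j-1$ rounds, $x^*\in S$ and $\Delta_x\le4\cdot2^{-j}$ for all $x\in S$. This holds for $j=1$.

Suppose it holds for $j$ and round $j$ is played. Then $g_x\le5\cdot2^{-j}$ on $S$. Since $|S|\ge2$, this implies $j\le J$. By (C.1) and the choice of $\lambda_j$, we have $\|x^*-x\|_{A(\lambda_j)^{-1}}\le10\sqrt{2\rho}\,2^{-j}$ on $S$. So for $x\in S$ and large $C_1$, the right side of (C.2) is at most

$$C2^{-j}\Big(\sqrt{J^4Hu/n}+J^2Hu/n\Big)\le2^{-j}/4 .$$

It follows that $x^*$ survives and that every survivor has $\Delta_x\le\frac54\cdot2^{-j}$. This completes the induction. It also follows that every arm removed in round $j$ has $\Delta_x>2^{-j}/2$. Each removed arm therefore satisfies

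$$g_x/4\le\hat g_x\le2g_x .\tag{C.3}$$

**Step 3: The final allocation.** The loop ends at an index $j\le J+1$, where $j^2\le n$. So either $S=\{x^*\}$ or $2^{-j}\le\varepsilon$. In the second case, the survivors also satisfy (C.3). Thus (C.3) holds for all $x\ne x^*$. Moreover $\hat g_{x^*}\le\hat g_x$ for all $x$, since $x^*$ survives.

By (C.1), (C.3) and the triangle inequality, the objective of the verification phase is at most $4\sqrt{2\rho}$ at $\lambda^\circ$. Its minimizer therefore satisfies

$$\|x^*-x\|_{A^{-1}}\le4\sqrt{2\rho}\,(\hat g_{x^*}+\hat g_x)\le16\sqrt{2\rho}\,g_x\qquad(x\ne x^*).\qquad∎$$

## D Upper Bound of BCεBAI: Proof of Theorem 3.1

**Step 1: Correctness.** Consider an epoch with $n\ge d\beta$. Apply Lemmas B.1 and B.2 for every $B$ and every $y=z-x^*$ with $z\ne x^*$. Outside an event of probability at most $4Kne^{-\beta}=\delta/(2n^2)$, we have

$$(z-x^*)^\top\hat\theta-w_B(z-x^*)\le-\Delta_z$$

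for all these $z$ and $B$. Then (3.2) forces $\Delta_z\le\varepsilon$. Summing over epochs bounds the error probability by $\delta$.

**Step 2: A good block length.** Assume from now on that $H<\infty$. Consider an epoch that satisfies the hypothesis of Lemma C.1 and has $n\ge C_2H\beta$, where $C_2$ is large. In particular, $n\ge d\beta$.

If $L_\circ=\bar L$, let $B$ be the least power of two with $B\ge4$ and $B>\bar L$. Then $B(1+R)\beta/n\le4/C_2$.

Otherwise, let $B$ be the least power of two with $B\ge C_0D\gamma$. Put $a=D(1+R)\ge1$, so that $n/\beta\ge C_2a\ln(ea)$. The function $v\mapsto\ln(e+v)/v$ is decreasing, so

$$\frac{B(1+R)\beta}n\le\frac{2C_0\ln\big(e+C_2a\ln(ea)\big)}{C_2\ln(ea)}\le\frac{2C_0\big(\ln(e+C_2)+2\big)}{C_2}.$$

In both cases, $B(1+R)\beta/n$ can be made smaller than any given constant by taking $C_2$ large. In particular $B\le n$. Also $B>L_{\max}$, so $h_B=0$. By the definition of $\hat h_B$ or by Lemma B.3, $\hat h_B\le10\beta$ with probability at least $1-e^{-\beta}$.

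**Step 3: The stopping condition holds.** Fix $x\ne x^*$, put $y=x^*-x$, and use the notation of Appendix B. By Lemma A.3,

$$\mathbb EQ=nB\Delta_x^2+\|y\|_\Sigma^2\sum_{i,l}|\text{block }i\cap I_l|^2\le ng_x^2(B+6L_{\rm eff}V).$$

No block is quiet, so Lemma A.1(ii) applies with $\chi=2$. It gives $Q\le2\mathbb EQ+2b^2\beta$ with probability at least $1-e^{-\beta}$. Combine this with (B.1), Lemma C.1, Step 2 and $b\le BRg_x$. For large $C_2$, we obtain

$$w_B(y)\le Cg_x\Bigg(\sqrt{\frac{(\rho+L_{\rm eff}V+B)\beta}n}+\frac{BR\beta}n\Bigg)\le\frac{g_x}2 .$$

Lemma B.1, applied to $-y$, gives $y^\top\hat\theta\ge\Delta_x-w_B(y)$. Therefore

$$y^\top\hat\theta-w_B(y)\ge\Delta_x-g_x=-\varepsilon .$$

By a union bound over $x$, condition (3.2) holds with $z=x^*$, except with probability at most $n^{-2}+7Ke^{-\beta}\le2n^{-2}$.

**Step 4: The expectation.** Both conditions on $n$ in Step 2 hold for all $n\ge n_0$, where $n_0\ge4$ is a power of two with

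$$n_0\le CH\big(\ln(1/\delta)+J^4\ln(KHJ)\big).$$

The epoch after epoch $n$ has $6n$ steps. For $n\ge n_0$, it is reached with probability at most $2n^{-2}$. Summing over powers of two gives

$$\mathbb E[\tau]\le6n_0+\sum_{n\ge n_0}\frac{12}n\le6n_0+6 .$$

For the second bound, replace Lemma C.1 by $\|x^*-x\|^2_{A^{-1}}\le8d\le8(d/g^2)g_x^2$, which holds for every $\lambda\in\mathcal A$. The argument then needs only $n\ge C_2H'\beta$, so we may take $n_0\le CH'\ln(KH'/\delta)$. ∎

## E Analysis of the Lower Bounds

Put $\ell=\ln\frac1{4\delta}$. We use the standard change-of-measure argument [15]. The Kullback–Leibler divergence between two laws of a process stopped at an integrable stopping time is the expected sum of the conditional divergences of its steps. By data processing, it is at least the binary divergence between the two probabilities of any event determined at that time. If such an event has probability at least $1/2$ under the first law and at most $\delta<1/4$ under the second, then

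$$\mathrm{KL}\ge\mathrm{kl}(1/2,\delta)\ge\ell/2 .\tag{E.1}$$

The process may include information that the algorithm does not see.

When there are several $\varepsilon$-best arms, a single nearby alternative need not make all of them wrong. A symmetric pair of alternatives suffices.

**Lemma E.1.** *Let $a\in[0,1]$, and suppose $(x^*-x)^\top\vartheta>2g_x$ for some $x$. Then no arm is $\varepsilon$-best for both mean vectors $a\bar\theta+\vartheta$ and $a\bar\theta-\vartheta$.*

*Proof.* If $z$ were such an arm, then every arm $x'$ would satisfy

$$|(z-x')^\top\vartheta|\le a(z-x')^\top\bar\theta+\varepsilon\le g_{x'} .$$

Taking $x'=x$ and $x'=x^*$ gives $(x^*-x)^\top\vartheta\le g_x+\varepsilon\le2g_x$, a contradiction. ∎

### E.1 Proof of Theorem 4.1

Assume $\mathbb E[\tau]<\infty$. Write $L=L_{\min}$ and $T=(\mathbb E[\tau]+L)/\ell$. The expected number of contexts drawn by time $\tau$ is at most $\mathbb E[\tau]/L+1=T\ell/L$.

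Take any pair of alternatives whose means are as in Lemma E.1. For one of them, the event that the recommendation is not $\varepsilon$-best in that alternative has probability at least $1/2$ under the true instance. So (E.1) applies to that alternative. We construct three such pairs. In each case $y=x^*-x$, and the process includes the contexts drawn so far.

**Step 1: The term $\rho$.** Suppose $\rho\ge288d$. Let $\lambda$ be an allocation such that $\mathbb E[\tau]\lambda_{x'}$ is the expected number of pulls of $x'$. Put $A=A((\lambda+\lambda^*)/2)$. Some $x\ne x^*$ has $\|y\|^2_{A^{-1}}\ge\rho g_x^2$. Set

$$\vartheta=3g_xA^{-1}y/\|y\|_{A^{-1}}^2 .$$

Then $y^\top\vartheta=3g_x$ and $\|\vartheta\|_A^2\le9/\rho$. Every arm $x'$ satisfies $|x'^\top\vartheta|\le\sqrt{18d/\rho}\le1/4$.

In the alternatives, draw $\theta\sim P$ and use the context $\theta\pm\vartheta\in\Theta$. Let arm $x'$ return $x'^\top\theta+\frac12$ with probability $\frac12\pm x'^\top\vartheta$, and $x'^\top\theta-\frac12$ otherwise. The mean is correct and the noise lies in $[-1,1]$.

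Let the process record the unshifted $\theta$, whose law does not change. A pull of $x'$ contributes divergence $-\frac12\ln(1-4(x'^\top\vartheta)^2)\le\frac83(x'^\top\vartheta)^2$. Since $A(\lambda)\preceq2A$, the total is at most $48\,\mathbb E[\tau]/\rho$. By (E.1), $\rho\le96T$.

**Step 2: The term $R$.** Suppose $R\ge6$, and let $x$ attain $R$. Choose $v\in\Theta$ with $y^\top v=r(y)$, and put $\eta=3/R\le1/2$. Let $P_\pm$ be the mixture that gives weight $1-\eta$ to $P$ and weight $\eta$ to the point $\pm v$. Keep the noise unchanged.

The means are $(1-\eta)\bar\theta\pm\eta v$, and $\eta\,y^\top v=3g_x$. Also $\mathrm{KL}(P\|P_\pm)\le-\ln(1-\eta)\le6/R$. By (E.1), $LR\le12T$.

**Step 3: The term $V$.** Suppose $V\ge12R$, and let $x$ attain $V$. Put $\eta=3g_x/\|y\|^2_\Sigma$ and $f(\theta)=\eta\,y^\top(\theta-\bar\theta)$. Then $|f|\le6R/V\le1/2$. Let $P_\pm$ have density $1\pm f$ with respect to $P$, and keep the noise unchanged.

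The means are $\bar\theta\pm\eta\Sigma y$, and $\eta\,y^\top\Sigma y=3g_x$. Since $-\ln(1+s)\le-s+s^2$ for $|s|\le1/2$, we have $\mathrm{KL}(P\|P_\pm)\le\mathbb E_Pf^2=9/V$. By (E.1), $LV\le18T$.

**Altogether,** whether or not the three suppositions hold,

$$\rho\le288d+96T,\qquad LR\le6L+12T,\qquad LV\le12LR+18T\le72L+162T .$$

Hence $H_-\le289d+79L+270T\le300(d+L+T)$, which is the claim. When $V\ge12R$, Step 2 can be omitted, since $LR\le LV/12\le\frac32T$. ∎

### E.2 Proof of Theorem 4.2

Call the context $1-q$ *rare*. Its probability is $p=q-\varepsilon$ in the true instance and $p'=q+\varepsilon$ in the alternative. The mean contexts are $-\varepsilon$ and $\varepsilon$. So the only $\varepsilon$-best arm is $-1$ in the first instance and $+1$ in the second.

**Step 1: Random changepoints.** Cut time into *frames* of $2M$ *cells*, each cell of length $L$. Each half of a frame is either *fine* ($M$ segments of one cell each) or *coarse* (one segment). Choose the layouts of the frames independently. With probability $\pi$, both halves are fine. Otherwise, one uniformly chosen half is fine and the other is coarse. Every frame has more than $M$ segments, so every realization satisfies

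$$c_l\le2ML\lceil l/M\rceil\le2L(l+M).$$

The probability that a given cell is the only rare cell of its frame is

$$F(p,\pi)=\pi p(1-p)^{2M-1}+\tfrac12(1-\pi)p(1-p)^M .$$

For large $M$, we have $|F(p',\frac12)-F(p,\frac12)|\le4\varepsilon$. Also $F(p',\cdot)$ is affine with slope at least $q/4$. Hence there is $\pi'$ with $|\pi'-\frac12|\le16/M$ and $F(p',\pi')=F(p,\frac12)$.

Let $\mathbb P$ use the parameters $(p,\frac12)$, and let $\mathbb P'$ use $(p',\pi')$. The layouts are independent of the context draws, so the PAC guarantee holds under both mixtures.

**Step 2: The divergence per frame.** At the start of each frame, reveal which of its cells are rare. If at least two are rare, an event we call $E$, reveal the layout as well. Given this information, the returns have the same conditional laws under $\mathbb P$ and $\mathbb P'$. We bound the $\chi^2$-divergence of the revealed information, which dominates its KL divergence.

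- Outcomes with exactly one rare cell contribute nothing, by the choice of $\pi'$.

- Consider an outcome in $E$ with $k$ rare segments and $k'\le2M$ other segments. Its likelihood ratio is
$$\big(1+O(1/M)\big)\Big(\frac p{p'}\Big)^k\Big(\frac{1-p}{1-p'}\Big)^{k'}=1+O\Big(\frac{1+k}M\Big).$$
On $E$, either $k\ge2$, or $k=1$ and the rare segment is coarse. Since $(1+k)^2\le5k(k-1)$ for $k\ge2$,
$$\mathbb E'[(1+k)^2\mathbf 1_E]\le5(2Mp')^2+4p'=O(M^{-2}).$$
So the outcomes in $E$ contribute $O(M^{-4})$. The same estimates give $|\mathbb P[E]-\mathbb P'[E]|=O(M^{-3})$.

- The outcome with no rare cell has $\mathbb P'$-probability at least $1/2$. Its two probabilities differ by $|\mathbb P[E]-\mathbb P'[E]|$, so it contributes $O(M^{-6})$.

The divergence per frame is therefore at most $CM^{-4}$.

**Step 3: Conclusion.** Suppose $\mathbb E[\tau]<\infty$ under $\mathbb P$. Apply (E.1) to the event that the algorithm stops and recommends $-1$. This gives

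$$\Big(\frac{\mathbb E[\tau]}{2ML}+1\Big)CM^{-4}\ge\frac\ell2\ge\frac14\ln\frac1\delta .$$

For large $M$, we get $\mathbb E[\tau]\ge2cLM^5\ln(1/\delta)$ for a universal $c>0$. This also holds if $\mathbb E[\tau]=\infty$. The expectation is an average over changepoint sequences, so some realization satisfies the stated bound. ∎

### E.3 Proof of Proposition 4.3

Take $x$, $y$ and $v$ as in Step 2 of Appendix E.1. Let $P_\pm$ give weight $1/2$ to $P$ and weight $1/2$ to the point $\pm v$. Keep the return laws at the atom of $P$ unchanged. Since $y^\top v/2=Rg_x/2>2g_x$, Lemma E.1 applies.

Fix $T$, and give both alternatives segments of length $T$. With probability at least $1/2$, their first context is the atom of $P$. In that case, the first $T$ steps are distributed as in the true instance. So under the true instance, the probability of stopping by time $T$ with a recommendation that is wrong for $P_+$ is at most $2\delta$. The same holds for $P_-$. Every arm is wrong for one of the two, so $\mathbb P[\tau\le T]\le4\delta$. Letting $T\to\infty$ completes the proof. ∎
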